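# Non-Negative Independent Component Analysis with Two Sensors and Any Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an absolutely convergent linear mixture of finitely or countably many independent, non-constant, non-negative sources, observed by $m\ge2$ sensors. The mixing columns are pairwise non-collinear and may have entries of either sign, and there may be Gaussian noise of unknown covariance. With no assumption on the shapes or moments of the sources, we prove that the law of the observations determines the number of sources, the columns up to scale and sign, and the noise covariance. If the sources are well-grounded and the signs are known, it also determines every source distribution. The signs are determined too, apart from reflection of bounded sources, if there are finitely many sources, the columns are non-negative, or the noiseless mixture has an exponential moment.

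For noiseless mixtures with non-negative columns and bounded third moment, we estimate the distribution of source power over directions from $N$ samples, with error $O(1/\log N)$ against smooth test functions. This rate does not depend on the number of sources, and is optimal already for four.

**Index Terms**

Independent component analysis, Non-negative sources, Underdetermined mixtures, Paley–Wiener condition, Minimax estimation.

## I. INTRODUCTION

Plumbley [1] showed that independent sources which are non-negative and *well-grounded* (they take values arbitrarily near zero) can be separated without knowing anything else about their distributions. His theorem, and the algorithms built on it [2], [3], assume noiseless data and at least as many sensors as sources. We ask what the same two conditions determine when both assumptions are dropped.

With more sources than sensors, the source values cannot in general be recovered. The target becomes the whole model: the mixing columns and the source laws, which together give the conditional law of the sources given an observation.

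For finitely many non-Gaussian sources, the columns are known to be identifiable [4], [5], [6]. The source laws are not, since their characteristic functions are determined only near the origin, and only up to the exponential of a polynomial. Known uniqueness theorems exclude such factors by hypothesis, or impose rank conditions that limit the number of sources [5], [7]. Geometric methods for non-negative sources [8] find the edges of the cone containing the data, and with two sensors this cone has at most two edges.

We show that non-negativity removes the polynomial ambiguity. It also allows infinitely many sources, even with a dense set of directions, where the classical method of eliminating sources one at a time does not terminate. This case arises whenever sources pass through filters with infinite impulse responses.

The idea is that the density of a non-negative source is a *causal* function, so its Fourier transform obeys the Paley–Wiener condition [9]. This bound lets us isolate one source by averaging out all the others at once.

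## II. PROBLEM STATEMENT

A *model* for an observation $\mathbf z\in\mathbb R^m$, $m\ge2$, is a representation

$$\mathbf z=\mathbf x+\mathbf w,\qquad \mathbf x=\sum_{j=1}^{n}\mathbf a_js_j,\qquad 1\le n\le\infty. \tag{1}$$

The columns $\mathbf a_j$ are unit vectors, which fixes the scale of the sources. The sources $s_j$ are independent, non-negative and non-constant, and $\sum_js_j<\infty$ with probability 1. They need not have densities or moments. Following [1], $s_j$ is *well-grounded* if $\Pr(s_j<\delta)>0$ for all $\delta>0$.

We write $\phi_{\mathbf y}(\mathbf t)=Ee^{i\mathbf t^T\mathbf y}$. The noise $\mathbf w$ is independent of the sources, with

$$\phi_{\mathbf w}(\mathbf t)=\exp\Big(i\mathbf b^T\mathbf t-\tfrac12\mathbf t^T\boldsymbol\Gamma\mathbf t-\int(1-\cos\mathbf t^T\boldsymbol\xi)\,\nu(d\boldsymbol\xi)\Big). \tag{2}$$

Here $\boldsymbol\Gamma$ is positive semidefinite, $\int\min(1,|\boldsymbol\xi|^2)\,d\nu<\infty$, and the positive measure $\nu$ gives no mass to any line through the origin. All of $\mathbf b,\boldsymbol\Gamma,\nu$ are unknown. This class includes zero noise, every Gaussian law, and the nonsingular elliptical Student and stable laws.

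For a line $\ell$ through the origin, put $\mathbf x_\ell=\sum_{\mathbf a_j\in\ell}\mathbf a_js_j$. We call a model *reduced* if no two columns are collinear, so that each $\mathbf x_\ell$ contains at most one source.

Our task is to compare two models that give the same law of $\mathbf z$. Quantities in the second model carry a tilde. The letter $C$ denotes constants whose value may change.

## III. MAIN THEOREM

We need two lemmas. The first is classical.

*Lemma 1:* Let $s\ge0$ and $f=-\log|\phi_s|\ge0$. For every $\eta>0$,

$$\frac1\pi\int_{-\infty}^{\infty}\frac{f(\tau)}{\eta^2+\tau^2}\,d\tau\le-\frac1\eta\log Ee^{-\eta s}<\infty. \tag{3}$$

*Proof:* The function $\phi_s$ is bounded and analytic in the upper half-plane, and continuous on its closure. For such a function, $\log|\phi_s|$ is at most the Poisson integral of its boundary values [10, Ch. II]. Evaluate this inequality at $i\eta$. $\blacksquare$

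Put $f_j=-\log|\phi_{s_j}|$ and $\lambda_j=\int f_j(\tau)(1+\tau^2)^{-1}d\tau$. By (3) and independence,

$$\sum_j\lambda_j\le-\pi\log Ee^{-\sum_js_j}<\infty. \tag{4}$$

The observable function $F=-\log|\phi_{\mathbf z}|$ is a sum of non-negative terms:

$$F(\mathbf t)=\sum_jf_j(\mathbf a_j^T\mathbf t)+\tfrac12\mathbf t^T\boldsymbol\Gamma\mathbf t+\int(1-\cos\mathbf t^T\boldsymbol\xi)\,\nu(d\boldsymbol\xi). \tag{5}$$

On a fixed ball, the $j$th term has integral at most $C\lambda_j$. Thus $F$ is locally integrable, and $\phi_{\mathbf x}\ne0$ almost everywhere.

*Lemma 2:* Let the unit vector $\mathbf u$ span $\ell$, and put $f_\ell=\sum_{\mathbf a_j\in\ell}f_j$. Let $\chi$ and $\beta$ be smooth, compactly supported real functions on $\mathbb R$ and $\ell^\perp$, with $\int\beta=1$. Then

$$\lim_{R\to\infty}\int_{\ell^\perp}\!\int_{\mathbb R}F(\tau\mathbf u+R\mathbf v)\,\chi'''(\tau)\beta(\mathbf v)\,d\tau\,d\mathbf v=\int f_\ell(\tau)\chi'''(\tau)\,d\tau. \tag{6}$$

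*Proof:* Take $R\ge1$. By local integrability we may integrate (5) term by term.

The Gaussian term is quadratic in $\tau$, so it contributes zero. Let $\boldsymbol\xi_\perp$ be the projection of $\boldsymbol\xi$ on $\ell^\perp$, and let hats denote Fourier transforms. The last term of (5) contributes

$$-\operatorname{Re}\int\widehat{\chi'''}(\mathbf u^T\boldsymbol\xi)\,\hat\beta(R\boldsymbol\xi_\perp)\,\nu(d\boldsymbol\xi).$$

The integrand is bounded by $C\min(1,|\boldsymbol\xi|^2)$ and tends to zero off $\ell$. Since $\nu(\ell)=0$, this contribution tends to zero.

The sources with $\mathbf a_j=\pm\mathbf u$ give the right side of (6), because each $f_j$ is even. For any other source, write $\mathbf a_j=c\mathbf u+\mathbf d$ with $\mathbf 0\ne\mathbf d\in\ell^\perp$, and put

$$D=(c^2+R^2|\mathbf d|^2)^{1/2}\ge1,\qquad \mathbf e=(c\mathbf u+R\mathbf d)/D.$$

Define $\Psi(\tau\mathbf u+\mathbf v)=\chi''(\tau)\beta(\mathbf v)$, and let $P_{\mathbf e}(r)$ be its integral over the hyperplane $\mathbf e^T\mathbf t=r$. Uniformly over unit vectors $\mathbf e$, the function $P_{\mathbf e}$ is supported in $[-C,C]$ and satisfies $|P'_{\mathbf e}|\le C$.

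The weight in (6) is the derivative of $\Psi$ along $\mathbf u$. Its integral over the same hyperplane is $(\mathbf e^T\mathbf u)P'_{\mathbf e}(r)$, since tangential derivatives integrate to zero. The source therefore contributes

$$\frac cD\int f_j(Dr)P'_{\mathbf e}(r)\,dr=\int f_j(r)\,\frac{c}{D^2}P'_{\mathbf e}(r/D)\,dr. \tag{7}$$

The factor multiplying $f_j(r)$ is at most $CD^{-2}$ in absolute value and vanishes for $|r|>CD$. It is therefore bounded by $C/(1+r^2)$, uniformly in $j$ and $R$. Hence (7) is bounded by $C\lambda_j$, however close $\mathbf a_j$ is to $\ell$.

For fixed $j$ we have $D\to\infty$, so (7) tends to zero by dominated convergence. By (4), so does its sum over $j$. $\blacksquare$

*Theorem 1:* Suppose that two models (1) give the same law of $\mathbf z$.

(a) Their columns span the same set of lines, and $|\phi_{\mathbf x_\ell}|=|\phi_{\tilde{\mathbf x}_\ell}|$ for every $\ell$. The two noise laws agree up to translation.

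(b) The laws of $\mathbf x_\ell$ and $\tilde{\mathbf x}_\ell$ agree up to translation, for every $\ell$, if any one of the following holds:

1. $Ee^{-\mathbf t^T\mathbf x}<\infty$ on a non-empty open set of $\mathbf t$;
2. both models are reduced and have the same columns;
3. both models are reduced and $n<\infty$.

(c) Suppose that one of these conditions holds, both models are reduced, and all sources are well-grounded. After relabelling, for each $j$ either

- $\tilde{\mathbf a}_j=\mathbf a_j$ and $\tilde s_j$ has the law of $s_j$; or
- $s_j$ is bounded, $\tilde{\mathbf a}_j=-\mathbf a_j$, and $\tilde s_j$ has the law of the *reflection* $(\operatorname{ess\,sup}s_j)-s_j$.

Condition 1 holds if $\mathbf x$ has an exponential moment. It also holds, for arbitrary sources, if the columns are entrywise non-negative. For reduced models, (a) shows that condition 2 only asks for the signs of the columns to be known.

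*Proof:* (a) By Lemma 2, $f_\ell-\tilde f_\ell$ has zero third derivative as a distribution, so it equals a polynomial almost everywhere. By (4) it is absolutely integrable against $(1+\tau^2)^{-1}$, so the polynomial is constant. Both functions are continuous near zero and vanish at zero, so the constant is zero.

Since $e^{-f_\ell}=|\phi_{\mathbf u^T\mathbf x_\ell}|$, continuity gives $|\phi_{\mathbf x_\ell}|=|\phi_{\tilde{\mathbf x}_\ell}|$. The sources are non-constant, so $\ell$ contains a column exactly when $f_\ell\not\equiv0$.

Multiplying over the lines gives $|\phi_{\mathbf x}|=|\phi_{\tilde{\mathbf x}}|$, which is nonzero almost everywhere. Hence $|\phi_{\mathbf w}|=|\phi_{\tilde{\mathbf w}}|$, and by (2) the noise laws agree up to translation. As $\phi_{\mathbf w}$ has no zeros, we also obtain

$$\phi_{\mathbf x}(\mathbf t)=e^{i\mathbf b_0^T\mathbf t}\phi_{\tilde{\mathbf x}}(\mathbf t)\quad\text{for some }\mathbf b_0. \tag{8}$$

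(b) *Condition 1.* Fix $\ell$, spanned by $\mathbf u$. We use only that $Ee^{-\mathbf t^T\mathbf x}$ is finite on a set of $\mathbf t$ over which $\sigma=\mathbf u^T\mathbf t$ covers an open interval.

For such $\mathbf t$, reweight the probability measure by $e^{-\mathbf t^T\mathbf x}/Ee^{-\mathbf t^T\mathbf x}$, and do likewise in the second model. The weight factorizes over any finite set of sources and the remainder. The sources therefore stay independent, non-negative, non-constant and summable. By (8), the reweighted mixtures still agree in law up to translation, so (a) applies to them.

With $L(\zeta)=Ee^{-\zeta\mathbf u^T\mathbf x_\ell}$, this gives

$$\frac{|L(\sigma+i\tau)|}{L(\sigma)}=\frac{|\tilde L(\sigma+i\tau)|}{\tilde L(\sigma)}$$

for all real $\tau$ and all $\sigma$ in the interval. Near a real point of this strip, $\log(L/\tilde L)$ is analytic and its real part depends on $\sigma$ alone. That real part is harmonic, hence affine. Thus $L(\zeta)=e^{\alpha+\gamma\zeta}\tilde L(\zeta)$ throughout the strip, with $\alpha,\gamma$ real. By uniqueness of the Fourier transform on a vertical line, one law is $e^\alpha$ times a translate of the other. Both have mass one, so $\alpha=0$.

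*Condition 2.* Choose $\mathbf v$ with $\mathbf v^T\mathbf a_j\ne0$ for all $j$. Let $\phi_+$ and $\phi_-$ be the characteristic functions of the parts of $\mathbf x$ with $\mathbf v^T\mathbf a_j>0$ and $\mathbf v^T\mathbf a_j<0$. By (a), $|\phi_-|=|\tilde\phi_-|$, and this is nonzero almost everywhere. Multiplying (8) by $\overline{\phi_-\tilde\phi_-}/|\phi_-|^2$ and using continuity gives

$$\phi_+\,\overline{\tilde\phi_-}=e^{i\mathbf b_0^T\mathbf t}\,\tilde\phi_+\,\overline{\phi_-}.$$

This is (8) for two new models. In them, each column with $\mathbf v^T\mathbf a_j<0$ is reversed, and its sources $s_j$ and $\tilde s_j$ are exchanged.

All the new columns have positive inner product with $\mathbf v$. We can therefore apply the preceding argument with $\mathbf t=r\mathbf v$, $r>0$. It shows that $s_j$ and $\tilde s_j$ agree in law up to translation, for every $j$.

*Condition 3.* By (a) we can label the columns so that $\tilde{\mathbf a}_j=\epsilon_j\mathbf a_j$ with $\epsilon_j=\pm1$. Fix $j$, and let $\phi$ and $\tilde\phi$ be the characteristic functions of $s_j$ and $\epsilon_j\tilde s_j$.

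We start with the classical difference argument [4]. Take logarithms in (8) near the origin. For each $k\ne j$, take a small finite difference along a vector orthogonal to $\mathbf a_k$ but not to $\mathbf a_j$. Two more differences remove the linear term. Thus all small differences of order $n+1$ of the continuous function $\log(\phi/\tilde\phi)$ vanish, and

$$\phi=e^{iQ}\tilde\phi\quad\text{near }0 \tag{9}$$

for a polynomial $Q$. It is real, because $|\phi|=|\tilde\phi|$.

If $\epsilon_j=1$, both sides are analytic in the upper half-plane, and (9) holds there by Schwarz reflection.

If $\epsilon_j=-1$, the right side is analytic in the lower half-plane. Then (9) continues both $\phi$ and $\tilde\phi$ to a neighbourhood of the whole imaginary axis. A characteristic function analytic near zero is given by its integral in a maximal horizontal strip, and any finite edge of that strip has a singularity on the imaginary axis [11, Ch. 7]. So both integrals converge everywhere, and (9) holds in the whole plane.

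In either case, $\phi(\tau+i)$ and $\tilde\phi(\tau+i)$ are positive multiples of characteristic functions of one-sided variables. By Lemma 1 and (9), $\operatorname{Im}Q(\tau+i)$ is absolutely integrable against $(1+\tau^2)^{-1}$. If $Q$ had degree $d\ge2$, this would be a polynomial of degree $d-1\ge1$, which is impossible. So $Q$ is linear, as required.

(c) By (b), $s_j$ has the law of $c+\epsilon_j\tilde s_j$ for some $c$. Both sources have essential infimum zero. Hence $c=0$ if $\epsilon_j=1$, and $c=\operatorname{ess\,sup}s_j$ if $\epsilon_j=-1$. $\blacksquare$

Allowing infinitely many sources lets us treat convolutive mixtures recorded by a single sensor. Consider

$$z(t)=\sum_{j}\sum_{k\in\mathbb Z}h_j(t-k)s_j(k)+w(t),\qquad t\in\mathbb Z, \tag{10}$$

with finitely or countably many nonzero summable filters $h_j$, none a multiple of a shift of another. The $s_j(k)$ are independent, identically distributed in $k$, non-negative, non-constant and well-grounded. The series converges absolutely with probability 1, and $w$ is any Gaussian process independent of the sources.

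*Corollary 1:* Among models (10), the law of the process $z$ determines the filters up to order, delay and nonzero scalar factors. If all filters are non-negative, or $z(0)-w(0)$ has an exponential moment, it also determines the source laws up to scale and reflection of bounded sources.

*Proof:* The columns are the sequences $h_j(\cdot-k)$. They are pairwise non-collinear, since a nonzero summable sequence is not a multiple of a proper shift of itself.

Fix a sequence $a$ with $a(t_0)\ne0$. For $q>|t_0|$, restricting (10) to $|t|\le q$ gives a model (1), once zero columns are dropped and the others normalized. Let $Y_q$ be the total contribution to $z(t_0)$ of the columns that are multiples of $a$ on this window. These sets of columns decrease with $q$. By absolute convergence, $Y_q\to Y$ almost surely, where $Y$ is the contribution of the column collinear with $a$, or zero if there is none.

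Theorem 1(a) gives $|\phi_{Y_q}|=|\phi_{\tilde Y_q}|$, and hence $|\phi_Y|=|\phi_{\tilde Y}|$. So $a$ is collinear with a column in both models or in neither.

Under either additional hypothesis, condition 1 holds on every window; in the second case, use stationarity and Hölder's inequality. Then $Y_q$ has the law of $\tilde Y_q+c_q$. Both sequences converge in law, so $c_q$ is bounded. Passing to a subsequence shows that $Y$ and $\tilde Y$ agree up to translation, and we finish as in Theorem 1(c). $\blacksquare$

Lemma 1 also gives a cost function for the square problem, under the bounded-minimum condition suggested in [1]. For a real random variable $y$, define

$$\rho(y)=-\frac1\pi\int_{-\infty}^\infty\frac{\log|\phi_y(\tau)|}{\tau^2}\,d\tau .$$

*Corollary 2:* Let $\mathbf z=\mathbf A\mathbf s$ with $\mathbf A$ an invertible $n\times n$ matrix. Let the sources be independent, non-constant and bounded below, with finite means. Then $0<\rho(s_j)<\infty$, and

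$$J(\mathbf v):=\rho(\mathbf v^T\mathbf z)=\sum_j\rho(s_j)\,|\mathbf a_j^T\mathbf v|. \tag{11}$$

For $k=1,\dots,n$, draw a standard Gaussian vector $\mathbf c_k$ in the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_{k-1}$. Let $\mathbf v_k$ minimize the convex function $J$ subject to $\mathbf c_k^T\mathbf v=1$. With probability 1, the outputs $\mathbf v_k^T\mathbf z$ are the sources, up to order and nonzero factors.

*Proof:* The functional $\rho$ is translation invariant, additive over independent sums, and satisfies $\rho(cy)=|c|\rho(y)$. This gives (11). It is positive on non-constant variables. For $s\ge0$, Jensen's inequality bounds the right side of (3) by $Es$, and letting $\eta\downarrow0$ gives $\rho(s)\le Es$.

Put $\mathbf d=\mathbf A^{-1}\mathbf c_k$. The constraint gives

$$1=\sum_jd_j\,\mathbf a_j^T\mathbf v\le J(\mathbf v)\max_j\frac{|d_j|}{\rho(s_j)}.$$

By induction, $d_j=0$ for the sources already found. Almost surely the maximum is attained at a single new index. Equality then holds exactly when $\mathbf a_j^T\mathbf v=0$ at all other indices. $\blacksquare$

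## IV. ESTIMATION THEOREM

In this section there is no noise and the columns are non-negative. We rescale them to lie in the simplex $\Delta=\{\boldsymbol\xi\ge0:\mathbf 1^T\boldsymbol\xi=1\}$, so that $S=\mathbf 1^T\mathbf z=\sum_js_j$ is observed. We assume $ES^3\le1$.

Put $K_j(r)=\log Ee^{-rs_j}$, and define measures $M_r$ on $\Delta$ by

$$M_r(g)=\sum_jg(\mathbf a_j)K_j''(r),\qquad 0\le r\le1.$$

The measure $M_0$ places the power $\operatorname{Var}(s_j)$ at the direction $\mathbf a_j$. The function $K_j''$ on $[0,1]$ determines the law of $s_j$ up to translation. So the family $(M_r)$ describes a whole reduced, well-grounded model.

Suppose we have $N$ independent observations, and put $\Lambda=\log N$. We measure well-groundedness by a known $\delta\in(0,2]$ such that

$$\Pr(S\le\delta)\ge N^{-1/10}. \tag{12}$$

By Markov's inequality, $\delta=2$ is always allowed for $N\ge2^{10}$. Set $\eta=\delta^2/\Lambda$ and $T=\Lambda/(10\delta)$. Let $L(\boldsymbol\zeta)=Ee^{-\boldsymbol\zeta^T\mathbf z}$, and let $\hat L$ be its sample version.

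For a homogeneous polynomial $g$ of degree $k\ge3$, write $\|g\|=\max_\Delta|g|$. We estimate $M_r(g)$ in three steps.

1. Take any function $G$ on $[\eta,T]$ whose $k$th derivative is $[g(\nabla)\log\hat L](r\mathbf 1)$.
2. Find its best uniform approximation $p$ by a polynomial of degree less than $k$.
3. Return $\hat M_r(g)=(G-p)''(\max(r,\eta))$.

The result does not depend on the choice of $G$.

*Theorem 2:* There are absolute constants $C,c>0$ such that the following hold for $N\ge N_0(m)$.

(a) Consider any noiseless model with columns in $\Delta$, $ES^3\le1$ and (12), with any number of sources. With probability at least $1-2/N$,

$$|\hat M_r(g)-M_r(g)|\le Ck^4\|g\|\,\frac{\delta^2}{\log N} \tag{13}$$

simultaneously for all $r\in[0,1]$ and all homogeneous $g$ whose degree $k\ge3$ satisfies

$$(6^mm^2\Lambda^2\delta^{-3})^k\le N^{1/5}. \tag{14}$$

(b) Let $g(\boldsymbol\xi)=\xi_2^3$. There are two such models, with the same four columns and well-grounded sources, for which any estimator of $M_0(g)$ errs by at least $c\delta^2/\log N$ with probability at least $1/3$ under one of them.

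For large $N$, (14) holds with $k=3$ whenever $\delta\ge N^{-1/50}$. The two bounds then match.

*Proof:* (a) First, with probability at least $1-2/N$,

$$|\hat L-L|\le N^{-2/5}\quad\text{on }\{\operatorname{Re}\zeta_i\ge0,\ |\zeta_i|\le N\text{ for all }i\}. \tag{15}$$

Indeed, the sample mean of $S$ exceeds 2 with probability at most $1/N$. Otherwise $\hat L-L$ is 3-Lipschitz in the maximum norm. A net of mesh $N^{-1/2}$ has polynomially many points. At each of them, Hoeffding's inequality bounds the probability of an error above $N^{-2/5}/2$ by $4e^{-cN^{1/5}}$. This proves (15), which we now assume.

Take $\|g\|=1$. For large $N$ we have $\eta\le1/3$ and $T\ge1$, and (14) gives $T+\eta\le N$. By (12), $L(r\mathbf 1)\ge N^{-1/5}$ for $0\le r\le T$.

The convex function $\log L(r\mathbf 1)$ has slope at least $-ES\ge-1$. So for $r\in[\eta,T]$ and $\max_i|\zeta_i-r|\le\eta$,

$$|L(\boldsymbol\zeta)-L(r\mathbf 1)|\le E\big[e^{-rS}(e^{\eta S}-1)\big]\le(e^\eta-1)L(r\mathbf 1)\le\tfrac12L(r\mathbf 1).$$

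With (15), this gives $|\log(\hat L/L)|\le4N^{-1/5}$ on these polydiscs.

The same calculation for one source, with $e^{\eta Es_j}-1$ in place of $e^\eta-1$, shows that $\sum_j|K_j|$ converges uniformly on $|\zeta-r|\le\eta$. We may therefore differentiate $\log L(\boldsymbol\zeta)=\sum_jK_j(\mathbf a_j^T\boldsymbol\zeta)$ term by term:

$$[g(\nabla)\log L](r\mathbf 1)=H^{(k)}(r),\qquad H=\sum_jg(\mathbf a_j)K_j.$$

The sources are non-negative, so every $K_j$ is non-positive and decreasing. Whatever their number, it follows that

$$|H(r)|\le-\log L(T\mathbf 1)\le\Lambda/5,\qquad 0\le r\le T. \tag{16}$$

By homogeneity, $|g|\le m^k$ on $[0,1]^m$. By Bernstein's growth inequality [12], a univariate polynomial of degree at most $k$ that is bounded by 1 on $[0,1]$ is bounded by $6^k$ on the unit disc. Applying this in each variable, the absolute values of the at most $m^k$ coefficients of $g$ sum to at most $(6^mm^2)^k$. Cauchy's estimate and (14) now give

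$$|(G-H)^{(k)}|\le4N^{-1/5}k!\,(6^mm^2/\eta)^k\le k!\,T^{-k}.$$

Choose $G$ so that $G-H$ vanishes to order $k$ at $\eta$. Then $|G-H|\le1$ and $|(G-H)''|\le k^2/T^2$.

By (16), $|G|\le\Lambda$. Since $p$ approximates $G$ at least as well as zero does, $|p|\le2\Lambda$. Markov's polynomial inequality [12], $\max|p'|\le2k^2\max|p|/(T-\eta)$, applied twice, gives

$$|(G-p)''-H''|\le\frac{k^2+32k^4\Lambda}{T^2}\le Ck^4\frac{\delta^2}{\Lambda}\quad\text{on }[\eta,T].$$

It remains to treat $r<\eta$. Up to sign, $K_j'''(r)$ is the third central moment of $s_j$ reweighted by $e^{-rs_j}$. For a non-negative variable, this is at most the third raw moment in absolute value. Reweighting by a decreasing function cannot increase that moment. Hence $\sum_j|K_j'''|\le\sum_jEs_j^3\le ES^3\le1$, and replacing $r$ by $\eta$ costs at most $\eta=\delta^2/\Lambda$. This proves (13).

(b) Take $\mathbf a_j=(1-\theta_j,\theta_j,0,\dots,0)^T$ with $(\theta_j)=(0,\frac13,\frac23,1)$, and put $(c_j)=(1,-3,3,-1)$. Then

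$$\sum_jc_j\mathbf a_j\mathbf a_j^T=\mathbf 0,\qquad\sum_jc_j\theta_j^3=-\tfrac29.$$

Let $v=\delta^2/(2800\Lambda)$. With independent fair bits $B_j$ and standard Gaussians $Z_j$, define

$$s_j^\pm=\frac{B_j}{100}+\max\Big(0,\ \frac{\delta}{10}+\sqrt{(4\pm c_j)v}\;Z_j\Big).$$

These sources are well-grounded. For large $N$, both models satisfy $ES^3\le1$ and $\Pr(S\le\delta)\ge1/32$, and hence (12).

Without the rectification, the two mixtures would have the same law. Rectification requires $Z_j<-2\sqrt\Lambda$, which has probability at most $N^{-2}$. So the laws of the two samples are within $8/N$ in total variation.

Also $\operatorname{Var}(s_j^\pm)=\operatorname{Var}(B_j/100)+(4\pm c_j)v+o(v)$. The two values of $M_0(g)$ therefore differ by $4v/9+o(v)\ge v/3$. Under one of the models, any estimator must err by at least $v/6$ with probability at least $(1-8/N)/2$. $\blacksquare$

*Corollary 3:* Over noiseless models with columns in $\Delta$ and $ES^3\le1$, the minimax rate in probability for estimating $M_0$ under the loss

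$$\sup\big\{|\hat M(g)-M_0(g)|:\ \|g\|_{C^5([0,1]^m)}\le1\big\}$$

is $1/\log N$, with constants depending only on $m$. The rate is the same for four sources and for an unrestricted number.

*Proof:* The lower bound is Theorem 2(b) with $\delta=2$.

For the upper bound take $\delta=2$, and let $k_N$ be the largest power of two not exceeding $\sqrt\Lambda$. It satisfies (14) for large $N$. Choose a positive measure $\hat M$ on $\Delta$ that satisfies (13) in place of $M_0$ for $3\le k\le k_N$. On the event of Theorem 2(a) one exists, namely $M_0$.

Every polynomial of degree at most $k$ agrees on $\Delta$ with a homogeneous one of degree $k$. Hence $|(\hat M-M_0)(g)|\le Ck^4\|g\|/\Lambda$ for all such polynomials, and both measures have bounded mass.

For $g$ in the unit ball of $C^5$, Jackson's theorem [12] gives polynomials $g_k$ of degree at most $k$ with $\|g-g_k\|\le C_mk^{-5}$. Telescoping over $k=4,8,\dots,k_N$ bounds the loss by $C_m(\Lambda^{-1}\sum_kk^{-1}+k_N^{-5})=O(1/\Lambda)$. $\blacksquare$

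## V. DISCUSSION

Non-negativity cannot be dropped from Theorem 1. Without rectification, the example in Theorem 2(b) gives two sets of four sources with different variances and identical mixtures.

With infinitely many sources, just two signed sources can hide even the directions of all the others. To see this, let $\psi$ be a nonzero real Schwartz function on $\mathbb R^2$ whose Fourier transform is supported within distance $1/2$ of $\pm(2,0)$. Let $\mathcal K=\mathbb Z^2+(\sqrt2,\sqrt3)$. Its points lie on distinct lines through the origin, and none lies on an axis. By Poisson summation, the function

$$\sum_{\mathbf k\in\mathcal K}\psi(\mathbf k)e^{i\mathbf k^T\mathbf t}$$

vanishes on $[-1,1]^2$ but is not identically zero.

Give column $\mathbf k$ a Poisson source of mean $|\psi(\mathbf k)|$. Form one mixture from the columns with $\psi(\mathbf k)>0$, and another from those with $\psi(\mathbf k)<0$. Both converge absolutely, and their characteristic functions agree on the square. Now add to both, along each axis, a source with density proportional to $(\sin(s/4)/s)^4$. Its characteristic function vanishes outside $[-1,1]$. The resulting mixtures have the same law, yet share no direction except the two axes.

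Several ingredients have precedents.

- For infinitely divisible sources, uniqueness can be read from the Lévy–Khintchine formula. Lemma 2 plays that role for arbitrary non-negative sources.
- Condition 3 of Theorem 1 is a short step from the classical theory [4], [5] once Lemma 1 is brought in.
- That a support restriction can identify a Gaussian noise variance is known in deconvolution [13].
- Uniqueness for one non-Gaussian linear process of finite variance is treated in [14], and single-channel separation of spectrally disjoint sources in [15]. Corollary 1 allows any number of sources with overlapping spectra.
- For bounded sources, the range obeys an identity like (11), which has been used for equalization and separation [16], [17]. The functional $\rho$ stays finite for unbounded sources such as the exponential.
- Derivatives of the log characteristic function away from the origin were used in [18], [19]. Theorem 2 adds the bound (16), which controls the constants of integration for all sources at once.

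Theorem 2 gives a quantitative form to the "slack" described in [1]. If the total activity comes within $\delta$ of zero in the sense of (12), source power is uncertain by an amount of order $\delta^2/\log N$. It also supports the expectation in [1] that sparse sources are easier. If $\Pr(S=0)>0$, we may take $\delta=N^{-1/(20k)}$ for large $N$. Each fixed polynomial moment of $M_r$ is then estimated at a polynomial rate, even with infinitely many sources.

Three limitations remain. We have not shown that the signs of the columns are determined when $n=\infty$ and condition 1 fails. Corollary 2 concerns the exact cost function, and we give no sample bound for it. The rates of Section IV cover only noiseless mixtures with non-negative columns.

## VI. CONCLUSIONS

For an absolutely convergent mixture of independent non-negative sources with pairwise non-collinear columns, two sensors determine the number of sources and their lines. This holds for any number of sources, in unknown noise of the form (2). Well-groundedness then determines every source law once the signs of the columns are fixed, as they are for a non-negative mixing matrix.

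In the noiseless case with non-negative columns and bounded third moment, the distribution of power over directions can be estimated against smooth test functions at the optimal rate $1/\log N$, whether there are four sources or infinitely many.
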